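\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}

\newcommand{\Real}{\mathbb R}
\newcommand{\Int}{\mathbb Z}
\newcommand{\Cplx}{\mathbb C}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bi}{{\mathbf i}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{How Many Bits Replace the Data? Communication Limits for Distributed Inference with Heterogeneous Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data held at different sites rarely come from one population, and the relation between the sites is often unknown when they are asked for summaries. We ask how long the summaries must be if they are to replace the data in every later analysis. Each of $K$ workers holds $m$ independent observations from a known, identifiable model indexed by a $p$-dimensional cube, at a parameter value of its own. A main node must regenerate data with nearly the correct joint distribution, whatever these values are. If the root density has smoothness $s\ge1$ in $L^2$, the worst-case cost is $1+(K/m^{s-1})^{p/(2s)}$ bits per worker, up to logarithmic factors. One round attains this order. In the worst case it cannot be lowered by interaction or by giving up a fixed fraction of the data. If the log-likelihood is analytic with an exponentially integrable envelope, and an arbitrarily small fixed fraction is given up, then $(p/2)\log_2m+O(1)$ bits suffice for up to $e^{cm}$ workers. For $K\ge e^m$, some models of the same kind require order $m^{p/2}$ bits. These hard models depend on $K$ and $m$. For one fixed model, the Laplace location family, we find the exact exponent of the one-round cost when $K$ is a power of $m$.

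Keywords: approximate sufficiency, communication complexity, divide and conquer, generalized fiducial inference, heterogeneity
\end{abstract}

\section{Introduction}
Large data sets are often assembled from many hospitals, laboratories or instruments, and moving them to one place may be costly or forbidden. In a divide and conquer analysis each worker processes its own subset and sends a short message to a main node. The hope is that inference from the messages, including its measures of uncertainty, is as good as inference from all the data.

\citet{LHL} realize this hope for generalized fiducial inference. Their Method~G combines the workers' samples by importance weighting, and its theory assumes a fixed number of workers holding random subsets of one sample. They close by asking for an extension to data that are homogeneous within subsets and heterogeneous between them. Such an extension meets a new difficulty. The sites might share some parameters, follow a random effects model, form clusters, or include a few discrepant members, and the analyst usually learns which only after collecting the messages. So one would like messages that serve all of these analyses. It is not clear that short messages of this kind exist.

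Earlier work treats mostly one task or one parameter value. For a parameter shared by heterogeneous sites, \citet{LLX} combine confidence densities and \citet{DNC} construct surrogate efficient scores, while \citet{HFIWL} fuse fiducial distributions from possibly discrepant laboratories. With $K$ sites of size $m$, the estimating equations of \citet{BJW} allow $K=o(m^q)$ for any fixed $q$. For a common parameter, \citet{HAB}, \citet{JLY} and \citet{MCJ} transmit polynomial approximations or derivatives of the log-likelihood, in the spirit of higher order sufficiency \citep{Michel}. Communication lower bounds for given tasks were developed by \citet{DJWZ}, \citet{Shamir}, \citet{BGMNW} and \citet{BHO}. Closest to our question, \citet{HT} show under regularity conditions that a single sample can be regenerated with vanishing error from about $(p/2)\log_2m$ bits, and from no fewer. That result does not say what happens when the errors of many workers accumulate.

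In this paper we study the number of bits needed to regenerate the data of $K$ workers with unrelated parameters. For identifiable models whose root density has smoothness $s\ge1$, we determine the worst-case cost up to logarithmic factors for all $K$ and $m$. It is polylogarithmic until $K$ reaches $m^{s-1}$ and polynomial afterwards, even with unlimited interaction. For analytic models satisfying a moment condition, we show that the single-sample length $(p/2)\log_2m+O(1)$ still suffices for $e^{cm}$ workers, at the price of any fixed fraction of the data. With $e^m$ workers the worst-case cost has jumped to at least order $m^{p/2}$. Finally, we show that polynomial cost occurs in a classical model. In the Laplace location family, with $K$ a power of $m$ between $m^{1/2}$ and $m^2$, one-round messages need $(K/\sqrt m)^{1/3}m^{o(1)}$ bits, and this many suffice.

Section~\ref{sec:background} formulates the problem. Section~\ref{sec:main} presents the general results and two algorithms, and Section~\ref{sec:laplace} treats the Laplace family. Section~\ref{sec:conclude} discusses what remains open. The formal assumptions and all proofs are in the appendix.

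\section{Background of Distributed Inference}
\label{sec:background}
The generalized fiducial density of a parameter $\theta$ is proportional to $f(\by;\theta)J(\by,\theta)$, where $f$ is the likelihood and $J$ is a Jacobian determined by a data generating equation \citep{HILL}. The likelihood factors over the workers but the Jacobian does not, which is why Method~G replaces it by the Jacobian of one subset. Under heterogeneity, even the appropriate data generating equation is unknown in advance. We therefore use a criterion that refers to no particular method.

Let $P_\theta$, $\theta\in\Theta=[-1,1]^p$, have densities $f(y;\theta)$ with respect to a $\sigma$-finite measure on a standard Borel space. Worker $k$ holds $\bY_k\sim P_{\theta_k}^m$, independently for $k=1,\ldots,K$. The values $\theta_1,\ldots,\theta_K\in\Theta$ are arbitrary, and $n=Km$.

In a \emph{protocol} the workers write bits on a public board. They share a random seed that is independent of the data. The seed and the board determine who writes next and when to stop. Each bit may also depend on the writer's data and private randomness. The \emph{transcript} is the final board together with the seed. The \emph{cost} is the supremum over $\Theta^K$ of the expected number of bits, divided by $K$. A protocol has \emph{one round} if no worker's message depends on the other messages.

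We say that a protocol \emph{retains $m'$ observations with error $\varepsilon$} if a Markov kernel, not depending on the parameters, turns the transcript into $(\bY_1^*,\ldots,\bY_K^*)$ with
\begin{equation}\label{eq:retain}
\sup_{\theta_1,\ldots,\theta_K\in\Theta}
d_{\rm TV}\Big\{\mathcal L(\bY_1^*,\ldots,\bY_K^*),\ \bigotimes_{k=1}^KP_{\theta_k}^{m'}\Big\}\le\varepsilon .
\end{equation}
This is a bound on the deficiency of \citet{LeCam}. It lets the main node run any fiducial, Bayesian or frequentist procedure on the regenerated data. Every coverage probability, error rate and distribution of interval lengths is then within $\varepsilon$ of what it would be with $m'$ real observations from each worker.

We consider two classes of models, both governed by a constant $L$. Write $\xi(\theta)=f(\cdot\,;\theta)^{1/2}\in L^2$. In both classes the model is identifiable, in the sense that $\|\xi(\theta)-\xi(\theta')\|\ge|\theta-\theta'|/L$ (Assumption~I). A model is \emph{$s$-smooth} if, in addition, $\xi$ is H\"older of order $s\ge1$ (Assumption~S). It is \emph{analytic} if, in addition to Assumption~I, the log-likelihood extends to complex balls of radius $1/L$ with an exponentially integrable envelope (Assumption~A). Regular exponential families on compact boxes are analytic. The Laplace location family is $3/2$-smooth.

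\section{Heterogeneous Data Problems}
\label{sec:main}

\subsection{Transmitting the Likelihood}
A worker can locate its parameter to within about $m^{-1/2}$. In an $s$-smooth model, the pooled data can be sensitive to features of the likelihood on the scale $n^{-1/(2s)}$. The ratio of the corresponding volumes is
\[
\Delta=\Big(\frac{m^{-1/2}}{n^{-1/(2s)}}\Big)^p=\Big(\frac{K}{m^{s-1}}\Big)^{p/(2s)} .
\]
It is enough to describe the root likelihood at the second scale on a region of the first.

\begin{thm}\label{thm:upper}
Suppose Assumptions I and S hold, and let $0<\varepsilon\le1/4$. For all $K$ and $m$, a deterministic one-round protocol retains all $m$ observations with error $\varepsilon$ at a cost of at most
\[
C\,(1+\varepsilon^{-p/s}\Delta)\{\log(n/\varepsilon)\}^{3p/2+1},
\]
where $C$ depends only on $p$, $s$ and $L$.
\end{thm}

One might expect to do much better by letting the workers consult one another, or by settling for a small part of the data. Our first main result shows that in the worst case neither helps.

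\begin{thm}\label{thm:lower}
Let $s\ge1$ and $0<\alpha\le1$. There are $L_0=L_0(p,s)$ and constants $c,C>0$, depending only on $p$, $s$ and $\alpha$, with the following property. Whenever $K\ge C$ and $\Delta\ge C(\log K)^p$, there is a model satisfying Assumptions I and S with $L=L_0$ in which every protocol that retains $\lceil\alpha m\rceil$ observations with error $1/4$ costs at least $c\Delta/(\log K)^p$.
\end{thm}

Thus, for $L\ge L_0$ and a fixed error $\varepsilon\le1/4$, one plus the worst-case cost is $1+\Delta$ up to powers of $\log n$. For $K=\lceil m^\kappa\rceil$ the exponent of $m$ is $p(\kappa+1-s)_+/(2s)$.

The obstruction is a test about a common parameter. In the hard model $\theta_k=x+u_k$, where $x$ is shared and the nuisance parameters $u_k$ lie on a lattice finer than one worker can resolve. The distribution of the local location estimates then says almost nothing about $x$. The remaining evidence lies in one of about $\Delta$ directions, and no worker can tell which.

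\subsection{Shortening the Messages in Analytic Models}
For analytic models the accuracy required of a transmitted likelihood still grows with $K$. The next result removes this dependence by a different construction. The worker randomizes its score so that it becomes normal up to an exponentially small error. A normal vector can be transmitted with exactly normal rounding noise, and the main node converts it back into data.

\begin{thm}\label{thm:analytic}
Suppose Assumptions I and A hold, and let $0<\delta<1/2$. There are $c,C>0$, depending only on $p$, $L$ and $\delta$, such that for all $K$ and $m$ a one-round protocol of cost at most $(p/2)\log_2m+C$ retains $\lfloor(1-\delta)m\rfloor$ observations with error $CKe^{-cm}$.
\end{thm}

Both conversions start from a signed kernel and keep its positive part, a device we take from \citet{LBP1,LBP2}. The kernel used at the main node is a truncated form of the inverse heat operator that underlies their reductions from a scalar Gaussian source. The work here is to make the negative parts exponentially small while losing only a fraction $\delta$ of the information.

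When the error is exponentially small, the length in Theorem~\ref{thm:analytic} is optimal up to the additive constant in every model. This follows from a standard entropy argument; compare \citet{HT}.

\begin{thm}\label{thm:log}
Under Assumption I, every protocol that retains $\lceil\alpha m\rceil$ observations with error $\varepsilon<1$ costs at least $(1-\varepsilon)(p/2)\log_2m-C$, where $C$ depends only on $p$, $L$ and $\alpha\in(0,1]$.
\end{thm}

The range of $K$ in Theorem~\ref{thm:analytic} is also optimal in the worst case, up to the constant in the exponent.

\begin{thm}\label{thm:jump}
Let $0<\alpha\le1$. There are $L_0=L_0(p)$ and $c,C>0$, depending only on $p$ and $\alpha$, with the following property. Whenever $K\ge\max(C,e^m)$, there is a model satisfying Assumptions I and A with $L=L_0$ in which every protocol that retains $\lceil\alpha m\rceil$ observations with error $1/4$ costs at least
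\[
c(\log K)^{p/2}\ \ge\ c\,m^{p/2}.
\]
Conversely, under Assumption A and for $K\ge e^m$, one round of cost $C'(\log K)^{p+1}$ retains all $m$ observations with error $1/4$, where $C'=C'(p,L)$.
\end{thm}

Theorems~\ref{thm:analytic} and~\ref{thm:jump} form our second main result: a jump in cost at subset sizes of order $\log K$. For $p\ge2$ the worst-case cost passes from logarithmic in $m$ to at least a constant number of bits per observation.

\subsection{The Two Algorithms}
The protocols of Theorems~\ref{thm:upper} and~\ref{thm:analytic} are outlined in Algorithms~\ref{alg:table} and~\ref{alg:normal}. Their tuning constants are given in the proofs. We make no claim about running time.

\begin{algorithm}[ht]
\caption{Likelihood Table}\label{alg:table}
\begin{enumerate}
\item Partition $\Theta$ into cubes of side of order $\min\{m^{-1/2},(\varepsilon^2/n)^{1/(2s)}\}$.
\item Each worker computes an estimate and, on each nearby cube, a polynomial approximation to its root likelihood. It sends the estimate and the normalized, rounded coefficients.
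\item For each worker, the main node draws a data set from a fixed reference measure conditioned on that worker's message.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Normal Summary}\label{alg:normal}
\begin{enumerate}
\item Each worker uses a small fraction of its data to choose a pilot value $a$ from a fixed finite set.
\item From the truncated scores at $a$ of a Poisson number of further observations, it draws $X\in\Real^p$ using the positive part of~\eqref{eq:enc}.
\item It sends $a$ and a randomly rounded version of $X$.
\item The main node adds normal noise and draws a data set using the positive part of~\eqref{eq:dec}.
\end{enumerate}
\end{algorithm}

\section{An example: The Laplace family}
\label{sec:laplace}
The hard models in Theorems~\ref{thm:lower} and~\ref{thm:jump} are curved normal families that depend on $K$ and $m$ and have high-dimensional observations. We now consider the fixed model $f(y;\theta)=e^{-|y-\theta|}/2$, $\theta\in[-1,1]$, in which the sample median is efficient. \citet{LHL} mention the median as a simple statistic that becomes awkward with distributed data.

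\begin{thm}\label{thm:laplace}
Fix $\kappa>0$ and $0<\alpha\le1$, and let $K=\lceil m^\kappa\rceil$. In the Laplace location family, the least cost of a one-round protocol that retains $\lceil\alpha m\rceil$ observations with error $1/4$ is $m^{\beta+o(1)}$ as $m\to\infty$, where
\[
\beta=\begin{cases}0,&\kappa\le1/2,\\ (2\kappa-1)/6,&1/2\le\kappa\le2,\\ 1/2,&\kappa\ge2.\end{cases}
\]
\end{thm}

So for $\kappa>1/2$ no fixed number of statistics, each reported to $O(\log n)$ digits, can replace the data. For $\kappa\ge2$ the best exponent is attained by sending the roughly $\sqrt m$ observations near the local estimate.

\section{Conclusion and discussion}
\label{sec:conclude}
Whether short messages can stand in for heterogeneous data depends on the number of workers, the subset size and the smoothness of the model. In the worst case the critical number of workers is $m^{s-1}$, up to logarithms, for polylogarithmic messages in $s$-smooth models. It is $e^{\Theta(m)}$ for messages of length $O(\log m)$ in analytic models, when a fixed fraction of the data may be lost.

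Criterion~\eqref{eq:retain} asks the messages to serve every analysis, and a single task announced in advance may be much cheaper. The criterion also concerns sampling distributions: it does not say that a fiducial distribution computed from regenerated data is close to the one computed from the observed data. Several questions remain. We have not identified the constant in the analytic threshold, closed the gap in Theorem~\ref{thm:jump}, or found the interactive cost in the Laplace family. Growing $p$, misspecified models, and subsets chosen according to the observed values are outside our results.

\appendix
\section{Technical Details}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ or operator norm. The product $z\cdot z'$ is bilinear, also for complex vectors. A scalar added to a matrix stands for a multiple of the identity. The Hellinger distance is the $L^2$ distance between root densities. It dominates total variation, and its square is subadditive over products. Constants $c,C>0$ may change from line to line and depend only on the quantities allowed in the result being proved.

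\subsection*{Assumptions}
\begin{enumerate}
\item[(I)] $\|\xi(\theta)-\xi(\theta')\|\ge|\theta-\theta'|/L$ for all $\theta,\theta'\in\Theta$.
\item[(S)] With $s\ge1$ and $r=\lceil s\rceil-1$, the map $\xi:\Theta\to L^2$ has continuous partial derivatives up to order $r$, of norm at most $L$. Those of order $r$ are H\"older with exponent $s-r$ and constant $L$.
\item[(A)] The densities are positive. For each $a\in\Theta$ and each $y$, the function $\ell(y;\cdot)=\log f(y;\cdot)$ extends holomorphically to $\{z\in\Cplx^p:|z-a|<1/L\}$. Moreover $E_ae^{M_a(Y)}\le L$, where $M_a(y)=\sup_{|z-a|<1/L}|\ell(y;z)-\ell(y;a)|$.
\end{enumerate}

Under (A), dominated convergence and the identity theorem show that $\int f(y;z)\,dy=1$ throughout the ball and that $\ell$ is real at its real points. The Schwarz lemma and Cauchy's estimates give, for $|z-a|\le1/(2L)$,
\begin{equation}\label{eq:cauchy}
|\ell(y;z)-\ell(y;a)|\le M_a(y)/2,\qquad \|\nabla^j\ell(y;z)\|\le CM_a(y),\quad j=1,2,3.
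\end{equation}
Hence $\xi$ and the Fisher information $I(\theta)$ are bounded and Lipschitz. Adding (I) gives $I(\theta)\ge4/L^2$.

\subsection*{Proofs}

\begin{lem}\label{lem:pilot}
Suppose (I) holds and $\xi$ is Lipschitz. For $0<\tau<1/2$ there is an estimator $\hat\theta\in\Theta$, taking at most $(Cm/\tau)^p$ values, such that
$P_\theta^m[\,|\hat\theta-\theta|>C\{\log(m/\tau)/m\}^{1/2}]\le\tau$ for all $\theta\in\Theta$.
\end{lem}
\begin{proof}
Take a grid of mesh $c\tau/\sqrt m$, so that each $P_\theta^m$ is within $\tau/2$ in total variation of $P_{\theta'}^m$ for a nearest grid point $\theta'$. Let $\hat\theta$ maximize the likelihood over the grid. Markov's inequality for the root likelihood ratio gives
\begin{equation}\label{eq:mle}
P_{\theta'}^m(\hat\theta=\theta'')\le\langle\xi(\theta'),\xi(\theta'')\rangle^m\le\exp\{-m|\theta'-\theta''|^2/(2L^2)\}.
\end{equation}
A union bound completes the proof.
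\end{proof}

Write $\Psi(\theta)=\xi(\theta)^{\otimes m}$ for the root likelihood of one worker.

\begin{lem}\label{lem:factor}
Let $\mathsf M(\by)$ be a message taking finitely many values. Suppose that for some $\varrho\in L^2$, some real function $G$ and some $\varepsilon\le1$,
\[
\|\Psi(\theta)-\varrho\,G(\mathsf M,\theta)\|\le\varepsilon/(4\sqrt K)\quad\text{for all }\theta\in\Theta.
\]
Then sending $\mathsf M(\bY_k)$, $k=1,\ldots,K$, retains $m$ observations with error $\varepsilon$.
\end{lem}
\begin{proof}
Let $\tilde P_\theta$ have density proportional to $\varrho^2G(\mathsf M,\theta)^2$. Taking absolute values does not increase the distance to $\Psi(\theta)$, and normalizing at most doubles it. Hence $\bigotimes\tilde P_{\theta_k}$ is within $\varepsilon/2$ of $\bigotimes P^m_{\theta_k}$ in total variation. Draw $\bY_k^*$ from the finite measure $\varrho^2d\by$ conditioned on the $k$-th message. This reproduces $\bigotimes\tilde P_{\theta_k}$ exactly when the data have that law. The triangle inequality gives the claim.
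\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\lambda=\log(n/\varepsilon)$ and $\tau=\varepsilon/(12\sqrt K)$. Partition $\Theta$ into equal cubes whose side $h$ is within a factor two of $c\min\{m^{-1/2},(\varepsilon^2/n)^{1/(2s)}\}$, with $c$ small.

Fix a cube with centre $a$. Let $\xi_a$ be the Taylor polynomial of $\xi$ of degree $r$ at $a$, and set
\[
\hat\xi(z)=\xi_a(z)\Big/\Big\{\int\xi_a(z)^2dy\Big\}^{1/2}.
\]
This is holomorphic on a complex ball of constant radius about $a$, where $\|\hat\xi(z)-\xi(a)\|\le C|z-a|$. Since $\int\hat\xi(z)^2dy=1$ and $\xi(a)$ is real,
\[
\|\hat\xi(z)\|^2=1+2\|\operatorname{Im}\hat\xi(z)\|^2\le1+C|z-a|^2 .
\]
Thus $\|\hat\xi(z)^{\otimes m}\|\le C$ on the polydisc of radius $h$. By Cauchy's estimates,
\[
\hat\xi(z)^{\otimes m}=\sum_{\bi}c_{a,\bi}\{(z-a)/h\}^{\bi},\qquad\|c_{a,\bi}\|\le C,
\]
where the sum is over multi-indices and the $c_{a,\bi}$ are real functions of $\by$.

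For $\theta$ in the cube, $\xi(\theta)$ and $\hat\xi(\theta)$ are real unit vectors at distance at most $Ch^s$. Their $m$-th tensor powers are therefore at distance at most $C\sqrt m\,h^s\le\tau/2$. Each coordinate of $(\theta-a)/h$ is at most $1/2$ in absolute value, so restricting the series to $\bi\in\{0,\ldots,N-1\}^p$ costs at most $C2^{-N}$. With $N=\lceil C\lambda\rceil$, the restricted series is within $\tau$ of $\Psi(\theta)$.

Let $\varrho^2=\sum c_{a,\bi}^2$, summed over all cubes and all retained indices. Then $\|\varrho\|^2\le Ch^{-p}N^p\le e^{C\lambda}$. Apply Lemma~\ref{lem:pilot} with failure probability $\tau^2$, which gives a radius $R\le C(\lambda/m)^{1/2}$. The worker sends $\hat\theta$ and, for each cube meeting the ball of radius $R$ about $\hat\theta$, the numbers $c_{a,\bi}(\by)/\varrho(\by)\in[-1,1]$ rounded to $b=\lceil C\lambda\rceil$ binary places. Here $0/0=0$.

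Let $G(\mathsf M,\theta)$ be the polynomial with these rounded coefficients if the cube of $\theta$ was sent, and zero otherwise. The error $\|\Psi(\theta)-\varrho G(\mathsf M,\theta)\|$ has three parts. The restricted series contributes at most $\tau$. The event that the cube was not sent contributes at most $\tau$. Rounding contributes at most $C\|\varrho\|2^{-b}\le\tau$. So Lemma~\ref{lem:factor} applies.

At most $C(1+R/h)^p\le C\lambda^{p/2}(1+\varepsilon^{-p/s}\Delta)$ cubes are sent, each with at most $C\lambda^{p+1}$ bits, and $\hat\theta$ takes $C\lambda$ bits.
\end{proof}

The next lemma says that a short transcript cannot serve many nearly independent tests. It is a variant of the bounds of \citet{Shamir} and \citet{BGMNW}, and it uses sub-Gaussian scores as in \citet{BHO}. We give a direct proof.

\begin{lem}\label{lem:many}
Let $Q$ be a law for one worker's data, and let $g=(g_1,\ldots,g_D)$ take values in $[-1,1]^D$ with $E_Qe^{u\cdot g}\le e^{\sigma^2|u|^2/2}$ for all $u$. Consider a protocol that never writes more than $b$ bits. For some $j$, the laws of its transcript under $Q^K$ and under $\{(1+g_j)Q\}^K$ are within $2\sigma(b/D)^{1/2}$ in total variation.
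\end{lem}
\begin{proof}
The moment bound implies $E_Qg=0$. Work under $Q^K$, let $\Pi$ be the transcript, and put $u_{kj}=E\{g_j(\bY_k)\mid\Pi\}$. Given the seed and the data, the probability of a board is a product of one factor per worker. Hence the $\bY_k$ are independent given $\Pi$, and the likelihood ratio of the transcript under $\{(1\pm g_j)Q\}^K$ is $L_\pm=\prod_k(1\pm u_{kj})$. Both ratios have mean one, and
\[
1\ge(L_+L_-)^{1/2}\ge1-\sum_ku_{kj}^2 .
\]
With $U_j=\sum_kEu_{kj}^2$ we get $E(L_+^{1/2}-L_-^{1/2})^2\le2U_j$. Therefore
\[
E|L_+-1|\le E\big(L_+^{1/2}|L_+^{1/2}-L_-^{1/2}|\big)+E\{1-(L_+L_-)^{1/2}\}\le(2U_j)^{1/2}+U_j .
\]
The total variation distance is half the left side and is at most one, so it is at most $(2U_j)^{1/2}$.

By the Donsker--Varadhan inequality, $\sum_ju_{kj}^2$ is at most $2\sigma^2$ times the Kullback--Leibler divergence of $\mathcal L(\bY_k\mid\Pi)$ from $Q$. Write $\mathcal I$ for mutual information. Since the $\bY_k$ and the seed are independent,
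\[
\sum_jU_j\le2\sigma^2\sum_k\mathcal I(\bY_k;\Pi)\le2\sigma^2\,\mathcal I(\bY_1,\ldots,\bY_K;\Pi)\le2\sigma^2b .
\]
Choose the $j$ with the smallest $U_j$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:jump} share the following construction. Put
\[
m'=\lceil\alpha m\rceil,\quad\lambda=\log K,\quad w=10/(Km')^{1/2},\quad\sigma=\sqrt m\,w,\quad v=1/(m+4\lambda),
\]
so that $100\le K\sigma^2\le100/\alpha$. For a map $t:\Real^p\to\Real^D$, one observation is
\begin{equation}\label{eq:hard}
Y=(Z,V)\sim N\{(\theta,t(\theta)),I_{p+D}\}.
\end{equation}
The component $Z$ ensures (I) with a constant depending only on $p$. The pair $(\bar Z,W)$, where $W=\sqrt m\,\bar V$, is sufficient for one worker. We identify a law of this pair with the law of the data that it induces through the parameter-free conditional distribution.

Let $\pi=N(0,I_p/(4\lambda))$, and let $\nu$ be the law of $\bar Z$ when $\theta\sim\pi$. Given $\bar Z=z$ alone, $\theta$ is then normal with covariance $vI_p$. We denote expectation under this conditional law by $E^z$. Finally let $Q=\nu\otimes N(0,I_D)$.

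\begin{lem}\label{lem:hard}
Suppose there are priors $\pi_0,\ldots,\pi_D$ on $\Real^p$ such that, as $K\to\infty$ and uniformly in $j$ and $m$:
\begin{enumerate}
\item[(a)] $\pi_j(\Theta^c)=o(1/K)$;
\item[(b)] for $j\ge1$, $|t_j|\le w$, $\int t_j\,d\pi_0=o(w)$ and $\int t_j\,d\pi_j\ge\{1/2-o(1)\}w$;
\item[(c)] the density $R_j$ of $(\bar Z,W)$ under $\pi_j$, relative to $Q$, satisfies
\[
\|R_0-1\|=o(K^{-1/2}),\qquad\|R_j-1-\sigma\{\Gamma(\bar Z)W\}_j\|=o(K^{-1/2})\quad(j\ge1)
\]
in $L^2(Q)$, for $D\times D$ matrices with $\sup_z\|\Gamma(z)\|\le C$.
\end{enumerate}
Then for large $K$, every protocol that retains $m'$ observations with error $1/4$ in model~\eqref{eq:hard} costs at least $cD$.
\end{lem}
\begin{proof}
Let $B$ be the cost, and stop the protocol before it exceeds $100KB$ bits. By Markov's inequality the error is then at most $0.26$.

Draw the $\theta_k$ independently from $\pi_0$ or from $\pi_j$. With $m'$ real observations per worker, the overall average of $V_j$ is $K^{-1}\sum_kt_j(\theta_k)$ plus $N(0,w^2/100)$ noise. By (b), comparing it with $w/4$ shows that the two laws of the real data are at total variation distance at least $0.9$. By (a) and~\eqref{eq:retain}, the two laws of the transcript are at distance at least $0.38-o(1)$. This holds for every $j\ge1$.

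Let $g_j$ be $\sigma(\Gamma W)_j$ clipped to $[-1,1]$. Given $\bar Z$, the variable $u\cdot g$ is an odd function of $W$ with Lipschitz constant $C\sigma|u|$. Gaussian concentration gives $E_Qe^{u\cdot g}\le e^{C\sigma^2|u|^2}$. Clipping changes a number $x$ by at most $x^2$, so $e_j=\|R_j-1-g_j\|=o(K^{-1/2})$. Now use $(\sqrt x-\sqrt y)^2\le2(x-y)^2$ for $y\ge1/2$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ otherwise. Since $Q(g_j<-1/2)\le C\sigma^4$,
\[
\|R_j^{1/2}-(1+g_j)^{1/2}\|^2\le2e_j^2+C\sigma^2e_j=o(1/K).
\]
Similarly $\|R_0^{1/2}-1\|^2=o(1/K)$. We may thus replace the laws of the data by $Q^K$ and $\{(1+g_j)Q\}^K$ at a loss of $o(1)$. Lemma~\ref{lem:many} yields $1/3\le C\sigma(KB/D)^{1/2}$, and so $B\ge cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $h=(v/\lambda)^{1/2}$, $N=\lfloor hw^{-1/s}\rfloor$ and $D=N^p-1$. As $h\ge c/(\lambda\sqrt m)$, the hypotheses give $N\ge2$ and $D\ge c\Delta/\lambda^p$. Let $b=h/N$, and list the points of $b\Int^p\cap[0,h)^p$ as $x_0,\ldots,x_D$. Take a smooth $\chi:\Real^p\to[0,1]$ supported in $(-1/2,1/2)^p$ with $\chi(0)=1$, and define
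\[
t_j(\theta)=w\sum_{u\in h\Int^p}\chi\{(\theta-x_j-u)/b\},\qquad j=1,\ldots,D .
\]
All these bumps have disjoint supports, and $w\le b^s\le1$. So the H\"older norm of order $s$ of $t$ is at most $C(p,s)$. The map sending $\mu$ to the root density of $N(\mu,I)$ has derivatives of every order bounded independently of the dimension, by rotation invariance. The chain rule gives (S) with $L=L_0(p,s)$.

Let $\pi_j$ be supported on $x_j+h\Int^p$, with masses proportional to the density of $\pi$. We use the familiar fact that Gaussian noise hides a fine lattice \citep[see][]{MR}. Precisely, if $\phi$ is a normal density with any mean and covariance $v'I_p$, $v'\ge v$, then Poisson summation gives
\begin{equation}\label{eq:poisson}
h^p\sum_{u\in h\Int^p}\phi(x+u)=1+O(e^{-2\pi^2v/h^2})=1+O(K^{-10}),
\end{equation}
uniformly in $x$. Applied to exponential tilts of $\pi$, this shows $\int e^{u\theta_i}d\pi_j\le2e^{u^2/(8\lambda)}$ for each coordinate and each real $u$. Hence $\pi_j(\Theta^c)\le4pK^{-2}$, which is (a).

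On the support of $\pi_0$ we have $t=0$. On the support of $\pi_j$, $j\ge1$, the vector $t$ is $w$ times the $j$-th unit vector. This gives (b). Applying~\eqref{eq:poisson} to $\pi$ and to the conditional law of $\theta$ given $\bar Z$ yields
\[
R_0=1+O(K^{-10}),\qquad R_j=\{1+O(K^{-10})\}\exp(\sigma W_j-\sigma^2/2).
\]
So (c) holds with $\Gamma=I_D$ and an error of order $\sigma^2$. Lemma~\ref{lem:hard} completes the proof.
\end{proof}

We turn to Theorem~\ref{thm:analytic}. Put $\eta=1/(4p)$. The following positivity lemma is used in both conversions. It puts no condition on the gradient of $\Lambda$.

\begin{lem}\label{lem:pos}
Let $\gamma,\rho>0$. Suppose $\Lambda$ is holomorphic on $\{z\in\Cplx^p:|z|<2\rho\}$ and real at real points, with $\Lambda(0)=0$ and $\|\nabla^2\Lambda(z)-\gamma\|\le\eta\gamma$ throughout. Then for all $N>0$,
\[
\int_{|t|\le\rho}e^{N\Lambda(it)}\,dt\ \ge\ -Ce^{-cN},
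\]
where $c$ and $C$ depend only on $p$, $\gamma$ and $\rho$.
\end{lem}
\begin{proof}
The integral is real by symmetry. Rescale so that $\gamma=\rho=1$. For real $u$ and $t$ of norm at most one,
\begin{equation}\label{eq:taylor}
\Lambda(u+it)=\Lambda(u)+it\cdot\nabla\Lambda(u)-|t|^2/2+e(u,t),\qquad|e(u,t)|\le\eta|t|^2/2 .
\end{equation}
Let $u$ minimize the convex function $\Lambda$ over the real ball of radius $1/4$. Then $\Lambda(xu)\le0$ for $0\le x\le1$. Rotate so that $u$ lies on the first axis, and apply Cauchy's theorem in the first variable. This replaces the integral by $\int_{|t|\le1}e^{N\Lambda(u+it)}dt$, up to integrals over points $xu+it$ with $|t|=1$. By~\eqref{eq:taylor} these contribute $O(e^{-3N/8})$.

If $|u|=1/4$, strong convexity gives $\Lambda(u)\le-(1-\eta)/32$, so the shifted integral is $O(e^{-cN})$. Otherwise $\nabla\Lambda(u)=0$. Since $|e^x-1|\le e^{|x|}-1$, the real part of the shifted integral is then at least
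\[
e^{N\Lambda(u)}\int_{|t|\le1}\big\{2e^{-N|t|^2/2}-e^{-N(1-\eta)|t|^2/2}\big\}dt .
\]
Rescale $t$ in the second term and use $(1-\eta)^{-p/2}\le2$. This shows that the expression is nonnegative.
\end{proof}

Let $k$ be a real integrable function, and let $\bar k$ be its positive part normalized to a density, or any density if the positive part vanishes. Then
\begin{equation}\label{eq:signed}
\int|\bar k-k|\le2\int k_-+\Big|1-\int k\Big| .
\end{equation}

\begin{lem}[From data to a normal vector]\label{lem:enc}
Let $T_1,T_2,\ldots$ be i.i.d.\ in $\Real^p$ with mean $\mu$ and $|T_j|\le A$. Let $S$ be positive semidefinite with $\|ET_1T_1^\top-S\|\le\eta\gamma/3$. Let $N$ be an independent Poisson variable with mean $\nu\ge1$. There is a Markov kernel, depending only on $(S,A,\gamma,\nu)$, that maps $(T_1,\ldots,T_N)$ to a vector whose law is within $Ce^{-c\nu}$ of $N\{\mu,(S+\gamma)/\nu\}$ in total variation. The constants depend only on $p$, $A$ and $\gamma$.
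\end{lem}
\begin{proof}
Choose $\rho\le1/(4A)$ so that $2A^2|(1+z\cdot T)^{-2}-1|\le\eta\gamma/3$ whenever $|z|<2\rho$ and $|T|\le A$. Let $\chi:\Real^p\to[0,1]$ be smooth and even, equal to one for $|t|\le\rho/2$ and to zero for $|t|\ge\rho$. Using the product from the central limit theorem of \citet{McLeish}, define
\begin{equation}\label{eq:enc}
\psi(t)=e^{-\nu t^\top(S+\gamma)t/2}\prod_{j=1}^N(1+it\cdot T_j),\qquad
k(x)=\Big(\frac\nu{2\pi}\Big)^p\int\chi(t)\psi(t)e^{-i\nu t\cdot x}dt .
\end{equation}
Then $k$ is a real Schwartz function with integral one. The kernel draws from $\bar k$.

The Poisson generating function gives
\[
E\psi(t)=e^{i\nu t\cdot\mu-\nu t^\top(S+\gamma)t/2},\qquad
E|\psi(t)|^2=e^{\nu t^\top(ET_1T_1^\top-S-\gamma)t}\le1 .
\]
Let $\phi$ be the target density. By Fourier inversion $\sup_x|Ek(x)-\phi(x)|\le Ce^{-c\nu}$. Also $Ek(x)^2\le C\nu^{2p}$.

By Chernoff's bound, outside an event of probability $Ce^{-c\nu}$ we have $N\le2\nu$ and $\|\nu^{-1}\sum_{j\le N}T_jT_j^\top-S\|\le2\eta\gamma/3$. In that case
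\[
\Lambda(z)=-z\cdot x+\tfrac12z^\top(S+\gamma)z+\nu^{-1}\sum_{j\le N}\log(1+z\cdot T_j)
\]
satisfies the conditions of Lemma~\ref{lem:pos} for every $x$. Also $\operatorname{Re}\Lambda(it)\le-\gamma|t|^2/4$, so replacing $\chi$ by the indicator of $|t|\le\rho$ changes $k(x)$ by at most $Ce^{-c\nu}$. Thus $k(x)\ge-Ce^{-c\nu}$. Applying Cauchy--Schwarz on the exceptional event, we obtain $\sup_xEk_-(x)\le Ce^{-c\nu}$.

It remains to integrate over $x$. For real $t$ each factor $1+it\cdot T_j$ has modulus at least one. So the derivatives of $\chi\psi$ up to order $2p+2$ are bounded by $C(\nu+N)^{2p+2}|\psi|$. Integration by parts and Cauchy--Schwarz give $E|k(x)|\le C\nu^C(1+|x|)^{-2p-2}$, and $\phi$ obeys the same bound. Taking the geometric mean with the uniform bounds gives
\[
Ek_-(x)+|Ek(x)-\phi(x)|\le Ce^{-c\nu}(1+|x|)^{-p-1}.
\]
Integrate and apply~\eqref{eq:signed}.
\end{proof}

\begin{lem}[From a normal vector to data]\label{lem:dec}
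Consider a model, defined for real parameters near $a$, that satisfies (A) at the point $a$. Let $\gamma>0$ and $B=I(a)+\gamma$. There are $\rho,c,C>0$, depending only on $p$, $L$ and $\gamma$, with the following property. For each integer $N\ge1$, one Markov kernel maps the normal law with mean $\mu$ and covariance $(NB)^{-1}$ to within $Ce^{-cN}$ of $P_\mu^N$ in total variation, for all $|\mu-a|\le\rho/2$.
\end{lem}
\begin{proof}
Write $M=M_a$. We first record three consequences of~\eqref{eq:cauchy}, valid for real $x$ and $t$ with $|x-a|$ and $|t|$ below a small constant.

The function $t\mapsto\int|f(y;x+it)|dy$ has value one, gradient zero and Hessian $I(x)$ at $t=0$, and it has bounded third derivatives. Hence
\begin{equation}\label{eq:l1}
\int|f(y;x+it)|\,dy\le\exp\{t^\top(B-\gamma/2)t/2\}.
\end{equation}
Next, $\operatorname{Re}\ell(y;x+it)-\ell(y;x)\le CM(y)|t|^2$ and $E_xe^{M/2}\le L$. Jensen's inequality gives
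\begin{equation}\label{eq:l2}
E_x|f(Y;x+it)/f(Y;x)|^2\le e^{C_1|t|^2}.
\end{equation}
Finally, by Bernstein's inequality, for a suitable $C_2$ the set
\[
\mathcal G_x=\Big\{\by:\ \Big\|N^{-1}\sum_j\nabla^2\ell(y_j;x)+I(x)\Big\|\le\eta\gamma/2,\quad N^{-1}\sum_jM(y_j)\le C_2\Big\}
\]
satisfies $P_x^N(\mathcal G_x^c)\le Ce^{-c_1N}$.

Now choose $\rho$ so small that these facts hold for $|x-a|,|t|\le\rho$ and that $C_1\rho^2\le c_1/2$. For $|x-a|\le\rho$ and $\by\in\mathcal G_x$, the Hessian of
\[
\Lambda(z)=\tfrac12z^\top Bz+N^{-1}\sum_j\{\ell(y_j;x+z)-\ell(y_j;x)\}
\]
is within $\eta\gamma/2+C\rho$ of $\gamma$ on $|z|<2\rho$. Decrease $\rho$ so that Lemma~\ref{lem:pos} applies.

Let $\phi$ be the centred normal density with covariance $(NB)^{-1}$, and write $f_N(\by;z)=\prod_jf(y_j;z)$. For $|x-a|\le\rho$ put
\begin{equation}\label{eq:dec}
k(x,\by)=\int_{|t|\le\rho}f_N(\by;x+it)\phi(t)\,dt=\phi(0)f_N(\by;x)\int_{|t|\le\rho}e^{N\Lambda(it)}dt .
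\end{equation}
Its integral over $\by$ is $\int_{|t|\le\rho}\phi=1-O(e^{-cN})$. On $\mathcal G_x$ it is at least $-Ce^{-cN}f_N(\by;x)$. By Cauchy--Schwarz and~\eqref{eq:l2},
\[
\int_{\mathcal G_x^c}|k(x,\by)|\,d\by\le Ce^{(C_1\rho^2-c_1)N/2}\le Ce^{-c_1N/4}.
\]
By~\eqref{eq:signed}, $\bar k(x,\cdot)$ is within $Ce^{-cN}$ of $k(x,\cdot)$ in $L^1$. We use $\bar k$ as the kernel. The output is arbitrary when $|x-a|>\rho$, an event of probability $O(e^{-cN})$.

It remains to average $k$ over $x=\mu+u$. The average is
\[
\iint_{\mathcal D}f_N(\by;\mu+u+it)\,\phi(u)\phi(t)\,du\,dt,\qquad
\mathcal D=\{|\mu+u-a|\le\rho,\ |t|\le\rho\}.
\]
The set $\mathcal D$ contains $\mathcal D_0=\{u^\top Bu+t^\top Bt\le\gamma\rho^2/4\}$. Both $\mathcal D_0$ and the weight $\phi(u)\phi(t)$ are invariant when $u+it$ is multiplied by a complex number of modulus one. By the mean value property, the integral over $\mathcal D_0$ equals $f_N(\by;\mu)$ times the weight of $\mathcal D_0$, which is $1-O(e^{-cN})$. On $\mathcal D\setminus\mathcal D_0$, inequality~\eqref{eq:l1} bounds the $L^1(d\by)$ norm of the integrand by
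\[
\phi(0)^2\exp\{-Nu^\top Bu/2-N\gamma|t|^2/4\}\le Ce^{-cN}.
\]
Since $\mathcal D$ has bounded volume, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
By enlarging $C$ we may assume that $m$ is large. Put $m'=\lfloor(1-\delta)m\rfloor$ and $\nu=(1-\delta/2)m$.

For $a\in\Theta$ let $T(y)=\nabla\ell(y;a)1\{|\nabla\ell(y;a)|\le A\}$ and $S=E_aTT^\top$. Given a small $\gamma>0$, choose $A=A(p,L,\gamma)$ so that $\|S-I(a)\|\le\gamma$. The mean $\mu(z)=\int T(y)f(y;z)dy$ is holomorphic and bounded by $AL$ on $|z-a|<1/L$. Its derivative at $a$ is $S\ge2/L^2$. It therefore has a holomorphic inverse, real at real points, on a ball about $\mu(a)$ whose radius depends only on $p$, $L$ and $A$.

Parametrized by $\mu$, the model satisfies (A) at $\mu(a)$ with a larger constant. Its information there is $I'=S^{-1}I(a)S^{-1}$. Both $I'+\gamma$ and $(S+2\gamma)^{-1}$ equal $I(a)^{-1}+O(\gamma)$, with constants depending only on $p$ and $L$. As $m'/\nu\le1-\delta/2$, we can fix $\gamma=\gamma(p,L,\delta)$ so that
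\begin{equation}\label{eq:slack}
(S+2\gamma)/\nu\le\{m'(I'+\gamma)\}^{-1}.
\end{equation}
The functions $\mu(\theta)$ and $E_\theta TT^\top$ are Lipschitz near $a$. So there is $r_0=r_0(p,L,\delta)>0$ such that, when $|\theta-a|\le r_0$, Lemma~\ref{lem:enc} applies to $T$ and Lemma~\ref{lem:dec} applies to the reparametrized model at $\mu(\theta)$.

\emph{Encoding.} The worker applies Lemma~\ref{lem:pilot} to its first $\lceil\delta m/4\rceil$ observations, with $\tau=e^{-cm}$ and $c$ small. It rounds the estimate to a fixed finite $r_0/2$-net of $\Theta$. The result $a$ satisfies $|a-\theta|\le r_0$ except with probability $e^{-cm}$. The worker then applies Lemma~\ref{lem:enc} to the remaining observations, outputs zero if the Poisson number exceeds their count, and clips the result to $[-A-1,A+1]^p$. These two modifications have probability $O(e^{-cm})$. Given a successful pilot, the output $X$ is thus within $Ce^{-cm}$ of $N\{\mu(\theta),(S+\gamma)/\nu\}$.

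\emph{Transmission.} We use subtractive dithering with a random step \citep{Wilson,HL}. For each worker and coordinate, the seed supplies independent variables $U$ and $R$. Here $U$ is uniform on $(-1/2,1/2)$, $R>0$, and $\nu R^2/\gamma$ is chi-squared with three degrees of freedom. The worker sends the integer $j$ nearest to $X_i/(2R)+U$, and the main node forms $2R(j-U)$. Given $X$ and $R$, the error is uniform on $(-R,R)$. Given $X$ alone, it is therefore exactly $N(0,\gamma/\nu)$.

Given the seed, $j$ has at most $(A+1)/R+2$ possible values. Since $ER^{-1}\le C\sqrt m$, Jensen's inequality bounds its expected length by $\frac12\log_2m+C$. The pilot takes $O(1)$ bits, so the cost is as claimed.

\emph{Decoding.} The main node holds a vector within $Ce^{-cm}$ of $N\{\mu(\theta),(S+2\gamma)/\nu\}$. By~\eqref{eq:slack} it can add normal noise to reach covariance $\{m'(I'+\gamma)\}^{-1}$. Lemma~\ref{lem:dec} with $N=m'$ then gives a sample within $Ce^{-cm}$ of $P_\theta^{m'}$. The workers are treated independently, so their errors add.
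\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Draw the $\theta_k$ independently and uniformly from the grid $\mathcal N=m^{-1/2}\Int^p\cap\Theta$, which has at least $m^{p/2}$ points. Couple the regenerated data with real data so that they agree with probability at least $1-\varepsilon$. Let $\hat\theta_k^*$ and $\hat\theta_k$ be the respective maximum likelihood estimates over $\mathcal N$. By~\eqref{eq:mle}, $\sqrt m(\hat\theta_k-\theta_k)$ takes each value $x\in\Int^p$ with probability at most $\exp\{-\alpha|x|^2/(2L^2)\}$. Its entropy is therefore at most $C$.

The parameters are determined by the $\hat\theta_k^*$, the errors $\hat\theta_k-\theta_k$, the indicator that the coupling failed and, in case of failure, the parameters themselves. So their conditional entropy given the $\hat\theta_k^*$ is at most $CK+1+\varepsilon K\log_2|\mathcal N|$ bits. Their mutual information with the transcript is then at least $(1-\varepsilon)K\log_2|\mathcal N|-CK-1$ bits. It is also at most the entropy of the board given the seed, which is at most the expected number of bits written.
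\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
For the lower bound we return to model~\eqref{eq:hard} and its notation. Now $m\le\lambda$, so $v\ge1/(5\lambda)$. Let $\omega_1,\ldots,\omega_D$ be the points of $\sqrt\lambda\,\Int^p\cap[10\lambda,20\lambda]^p$, so that $\lambda^{p/2}\le D\le C\lambda^{p/2}$. Set
\[
t_j(\theta)=w\cos(\omega_j\cdot\theta),\qquad\pi_0=\pi,\qquad d\pi_j\propto\{1+\cos(\omega_j\cdot\theta)\}\,d\pi .
\]
If $L\ge80\sqrt p$ and $|\operatorname{Im}z|\le1/L$, then $|t_j(z)|\le wK^{1/4}$. Hence $|t(z)|\le D^{-1/2}$ for large $K$, and
\[
M_a(Y)\le|Z-a|+2D^{-1/2}|V-t(a)|+3 .
\]
The exponential moment of the right side is bounded in terms of $p$ alone. So (A) holds with $L=L_0(p)$.

For $|\omega|\ge10\lambda$, both $\int\cos(\omega\cdot\theta)d\pi$ and $E^z\cos(\omega\cdot\theta)$ are at most $e^{-v|\omega|^2/2}\le K^{-10}$ in absolute value. This gives (b) of Lemma~\ref{lem:hard} and shows that the normalizing constant of $\pi_j$ is $1+O(K^{-10})$. Condition (a) follows from $\pi_j\le3\pi$ and $\pi(\Theta^c)\le2pK^{-2}$.

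For (c), with $W$ held fixed inside $E^z$,
\[
R_j(z,W)=\{1+O(K^{-10})\}\,E^z\big[\{1+\cos(\omega_j\cdot\theta)\}\,e^{\sqrt m\,t(\theta)\cdot W-m|t(\theta)|^2/2}\big].
\]
For each $\theta$, the exponential differs from $1+\sqrt m\,t(\theta)\cdot W$ by at most $m|t(\theta)|^2\le D\sigma^2$ in $L^2\{N(0,I_D)\}$. Substitute this linear expression and expand the products of cosines. The frequencies $\omega_l$ and $\omega_j+\omega_l$ contribute $O(K^{-10})$ in $L^2(Q)$. What remains is $1+\sigma\{\Gamma(z)W\}_j$, where
\[
\Gamma_{jl}(z)=\tfrac12E^z\cos\{(\omega_j-\omega_l)\cdot\theta\}.
\]
This matrix is symmetric, and its absolute row sums are at most $\sum_{x\in\Int^p}e^{-|x|^2/10}$. So $\|\Gamma(z)\|\le C$. The total error is $O(D\sigma^2)=o(K^{-1/2})$, and the same calculation gives $\|R_0-1\|=O(D\sigma^2)$. Lemma~\ref{lem:hard} shows that the cost is at least $cD$.

For the upper bound, repeat the proof of Theorem~\ref{thm:upper} with cubes of a small constant side and with $e^{\ell/2}$ in place of $\hat\xi$, and send every cube. By (A) the coefficients have norm at most $L^{m/2}$. So $N$ and $b$ of order $m+\log K\le2\log K$ suffice for Lemma~\ref{lem:factor}. The message has at most $CN^pb$ bits.
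\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
\emph{Upper bound.} Assumption (I) holds. Since $\xi'(\theta)=\frac12\operatorname{sign}(\cdot-\theta)\xi(\theta)$, so does (S) with $s=3/2$. Theorem~\ref{thm:upper} gives the exponent $(2\kappa-1)_+/6$.

For $\kappa\ge2$ put $\tau=1/(48\sqrt K)$. Take $\hat\theta$ from Lemma~\ref{lem:pilot}, with failure probability $\tau^2$ and radius $R$. Send $\hat\theta$, the numbers of observations on each side of $[\hat\theta-R,\hat\theta+R]$, and the observations inside this interval rounded to within $\tau/(2m)$. The expected length is $m^{1/2+o(1)}$. For $\theta$ in the interval, the message determines $\Psi(\theta)/\Psi(\hat\theta)$ up to a factor $e^{\pm\tau/2}$. Apply Lemma~\ref{lem:factor} with $G$ equal to this approximation inside the interval and zero outside, and with $\varrho=\Psi(\hat\theta)$. The latter is in $L^2$ because $\hat\theta$ takes finitely many values.

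\emph{Lower bound.} Theorem~\ref{thm:log} covers $\kappa\le1/2$. Suppose next that $1/2<\kappa<2$. Let $m'=\lceil\alpha m\rceil$, $b=\{A/(Km')\}^{1/3}$ and $\sigma^2=mb^3$, where $A$ is a large constant. Then $K\sigma^2$ is of constant order, and both $b\sqrt m$ and $1/(mb)$ tend to zero as powers of $m$. Fix an integer $r\ge2$ with $(b\sqrt m)^r=o(\sigma)$. Fix $0<d<(2\kappa-1)/6$, and put $D=\lfloor m^{-1/2-d}/b\rfloor$ and $x_j=jrb$ for $1\le j\le D$.

Let $\pi_j^+$ and $\pi_j^-$ put mass $2^{1-r}\binom ri$ at $x_j+ib$, for even and for odd $i\in\{0,\ldots,r\}$ respectively. Write $\partial a_i=2^{1-r}\sum_i(-1)^i\binom ria_i$ and $\varphi(u)=-\partial|u-i|$. The function $\varphi$ is continuous, is not identically zero, and vanishes outside $(0,r)$.

We first show that real data distinguish the two priors. Sum $b\varphi\{(y-x_j)/b\}$ over $m'$ observations of one worker. On the support of this function, $f(y;x_j+ib)=\frac12\{1-|y-x_j-ib|+O(b^2)\}$. So the means of the sum under the two priors differ by $\frac12m'b^3\{\int\varphi^2+o(1)\}$. Its conditional variance is $O(m'b^3)$, and its conditional mean varies by $O(m'b^3)=o(1)$. Summing over workers and using Chebyshev's inequality, the two laws of the real data are at distance at least $0.9$ when $A$ is large. Hence the two laws of the transcript are at distance at least $0.4$, for every $j$.

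Next we work under $P_0^m$. Let $L_\theta$ be the likelihood ratio of $P_\theta^m$, and let $R_j^\pm=\int L_\theta\,d\pi_j^\pm$. For $0\le\theta\le Cm^{-1/2-d}$, $\log L_\theta$ is a sum of $m$ independent terms bounded by $\theta$, each with mean $O(\theta^2)$. Hoeffding's inequality gives
\begin{equation}\label{eq:lq}
E|L_\theta-1|^q\le C_qm^{-dq}\quad\text{for every }q\ge1 .
\end{equation}
With $x=x_j$ and $S=\sum_l\operatorname{sign}(Y_l-x)$,
\[
\log\frac{L_{x+ib}}{L_x}=ibS-2\sum_l(x+ib-Y_l)_+1\{Y_l>x\}=ibS-mF(ib)+\zeta_i ,
\]
where $F(u)=e^{-x}(u-1+e^{-u})$ and $E\zeta_i=0$. The uncentred summands of $\zeta_i$ are $O(b)$ and are nonzero with probability $O(b)$. So $Ee^{|\zeta_i|/\sigma}\le C$ by Bernstein's inequality.

Let $\mathcal E(u)=e^{uS-mF(u)}$. On $[0,rb]$ we have $|\mathcal E^{(r)}|\le C(|S|+\sqrt m)^re^{rb|S|}$, and $S/\sqrt m$ is sub-Gaussian with bounded mean. Hence $\|L_x\,\partial\mathcal E(ib)\|=O\{(b\sqrt m)^r\}=o(\sigma)$. Moreover, by~\eqref{eq:lq},
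\[
L_{x+ib}-L_x\mathcal E(ib)=L_{x+ib}(1-e^{-\zeta_i})=\zeta_i+o(\sigma)\quad\text{in }L^2.
\]
Therefore, uniformly in $j$,
\begin{equation}\label{eq:lin}
\|R_j^+-R_j^--g_j\|=o(\sigma),
\end{equation}
where $g_j=\partial\zeta_i$ is the centred version of $\sum_lb\varphi\{(Y_l-x_j)/b\}$. The summands for different $j$ have disjoint supports. Consequently $\log Ee^{u\cdot g}\le C_1\sigma^2|u|^2$ whenever $\max_j|u_j|\le1/b$, for some $C_1\ge1$. Also $Eg_j^4\le C\sigma^4$.

Consider worker $k$, whose message has expected length $B_k$ under $P_0^m$. Let $v_j$ be the conditional mean of $g_j$ given its message and the seed, and put $\bar v_j=v_j1\{|v_j|\le\sigma\log m\}$. The choice $u=\bar v/(2C_1\sigma^2)$ is admissible, because $\sigma/b=(mb)^{1/2}\ge\log m$. The Donsker--Varadhan inequality gives $E|\bar v|^2\le4C_1\sigma^2B_k$. The fourth moment bound gives $E(v_j-\bar v_j)^2=o(\sigma^2)$.

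The likelihood ratios $a_j^\pm$ of the message and seed are the conditional means of $R_j^\pm$. The quantity $\{(a_j^+)^{1/2}-(a_j^-)^{1/2}\}^2$ is at most $(a_j^+-a_j^-)^2$ if $a_j^++a_j^-\ge1$, and at most one otherwise. By~\eqref{eq:lq} the second case has probability $o(1/K)$. With~\eqref{eq:lin}, the squared Hellinger distance between the two laws of the message and seed is at most $CE\bar v_j^2+o(\sigma^2)$.

The messages are independent given the seed. Summing over workers and averaging over $j$, we get
\[
0.4^2\le C\sigma^2\sum_kB_k/D+o(1).
\]
Thus $K^{-1}\sum_kB_k\ge cD\ge c\,m^{(2\kappa-1)/6-d}$. Since $d$ can be arbitrarily small, the claim follows for $\kappa<2$.

For $\kappa\ge2$ take $1/2<\kappa'<2$. Apply the same argument to the $\lceil m^{\kappa'}\rceil$ workers with the smallest $B_k$, holding the other parameters at zero. Letting $\kappa'\uparrow2$ gives the exponent $1/2$.
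\end{proof}

\end{document}
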